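# The exact query complexity of invariant means from stochastic gradients in fixed dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\pi$ be the invariant law of $dX=b(X)\,dt+\sqrt{2/\beta}\,dB$, where $b$ is accessible only through noisy evaluations at adaptively chosen states. We determine how many evaluations are needed to estimate $\pi h$, including the constant. The dimension $d$ is fixed, $b$ is Lipschitz and dissipative at infinity, and $h$ is Lipschitz. The noise has four moments and a locally Lipschitz, uniformly positive covariance $\Sigma$. Only queries are counted.

For error $\epsilon\downarrow0$ and failure probability $2(1-\Phi(z))$, the local minimax number of queries is
$$(1+o(1))\,z^2\mathsf W^2/\epsilon^2$$
whenever $\mathsf W>0$, uniformly for $z$ bounded away from zero. For general drifts, $\mathsf W=\pi|\Sigma^{1/2}\nabla f|$, where $f$ solves the Poisson equation. For drifts known to be gradients, $\mathsf W/\beta$ is the Wasserstein-1 distance between $(h-\pi h)_+\pi$ and $(h-\pi h)_-\pi$ in the Riemannian metric $\Sigma$. The upper bound holds for every admissible noise law, and the lower bound for Gaussian noise.

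No mixing time enters. We prove $\mathsf W\le C\beta^d$, and $\mathsf W\le C\beta$ in the gradient case. The constant is attained after a number of queries polynomial in $\beta$. The main analytic tool is an $L^1$ bound for the Poisson gradient that needs neither reversibility nor a lower bound on the spectral gap.

**Keywords.** Stochastic-gradient oracle, Langevin dynamics, local minimax bound, Poisson equation, optimal transport, metastability.

## 1 Introduction

The error of a stochastic gradient Langevin (SGLD) average comes from the injected thermal noise, the time step, and the noise in the gradients. The first two belong to the algorithm. Only the third reflects what is unknown about the model. We ask how short a confidence interval for an invariant mean can be after $n$ gradient samples, however those samples are placed and used.

Dai, Fan and Lu [DFL26] obtained relative Gaussian tails for SGLD averages normalized by a Poisson gradient $\nabla f$. Sun [Sun26] computed such a normalizer from noisy drift samples at chosen states, and included its first correction in the step size $\eta$. One term of that correction is $\eta\,\nabla f^\top\Sigma\nabla f$. After $n$ steps it contributes about $\mathsf V^2/n$ to the squared standard error, where
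$$\mathsf V^2=\pi(\nabla f^\top\Sigma\nabla f).$$
This term does not decrease when $\eta$ is tuned, so it is a natural candidate for the unavoidable cost of gradient noise. The intervals of [Sun26] concern a step-dependent mean at fixed temperature. Under the schedule given there, their standard error is of order $n^{-4/11}$ up to logarithms.

We work with the same oracle and with the invariant mean of the limiting diffusion. The optimal constant is in general smaller than $\mathsf V$. The $L^2(\pi)$ norm is replaced by an $L^1(\pi)$ norm. If the drift is known to be a gradient, that norm is replaced in turn by an optimal transport cost. Theorems 2.4 and 2.5 prove attainment and optimality, for Lipschitz dissipative drifts and nondegenerate noise with four moments. In a double well, $\mathsf V$ is exponential in the inverse temperature $\beta$, while the optimal constant is linear in $\beta$.

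For stochastic optimization, the corresponding constant is attained by averaged gradient descent [PJ92] and is locally minimax [DR21]. For sampling with stochastic gradients, Chatterji, Bartlett and Long [CBL22] and Ou and Wang [OW26] proved worst-case bounds in total variation for strongly log-concave targets, up to constant factors. Our result concerns expectations. It gives the constant at each model and allows multimodal and nonreversible diffusions.

The analytic difficulty is the dependence on temperature. The perturbation bounds for invariant measures in [HZ17, FM20], and the residual certificate in [Sun26], involve a contraction rate that can be exponentially small in $\beta$. Theorem 2.7 gives a bound polynomial in $\beta$. It is a diffusion counterpart of the entrywise bounds for finite Markov chains due to O'Cinneide [OCi93] and Thiede, Van Koten and Weare [TVW15]. Its proof combines a stationary level-set identity with the truncation method for elliptic equations with $L^1$ data [BG89, B+95].

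The statistical argument also uses several established ideas. Elfving [Elf52] related optimal design to representations of least $\ell^1$ norm. Beckmann [Bec52] formulated transport as a minimal flow. Gelman and Meng [GM98] found a geodesic variance bound for path sampling between two points. Unbiased higher-order corrections around a pilot estimate appear in [Nem00, RLTV08], and perturbation expansions of invariant measures in [AJLR18].

Section 3 proves the $L^1$ bound. Sections 4 and 5 construct the estimator, and Section 6 proves the lower bound. Section 7 gives examples and the limits of the results.

## 2 Model and main results

Fix $d\ge1$, $K\ge1$, $\beta\ge1$, and a known function $h$ with $\operatorname{Lip}(h)\le1$. For a drift $b$, write
$$L_b=b\cdot\nabla+\beta^{-1}\Delta .$$
The temperature parameter of [Sun26] is $\delta=2/\beta$. The closed ball of radius $R$ about the origin is $B_R$, and $\overline\Phi=1-\Phi$. Unless stated otherwise, $C,c>0$ depend only on $d$ and $K$. In particular, they do not depend on $\beta$.

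**Assumption 2.1** (Dissipative drift). The drift belongs to the class $\mathcal B$ defined by
$$|b(0)|\le K,\qquad \operatorname{Lip}(b)\le K,\qquad \langle b(x)-b(y),x-y\rangle\le K-|x-y|^2/K .$$
The subclass of gradient fields $b=-\nabla U$ is denoted by $\mathcal B_\nabla$.

**Assumption 2.2** (Oracle noise). A query at $x$ returns $O(x)=b(x)+Z(x)$. Given the past, $Z(x)$ has a law depending only on $x$. It is centered, and its fourth moment and covariance $\Sigma(x)$ satisfy
$$\mathbb E|Z(x)|^4\le K^4(1+|x|)^4,\qquad \Sigma(x)\succeq K^{-2}I,\qquad \|\Sigma(x)-\Sigma(y)\|\le K(1+|x|+|y|)|x-y| .$$

In particular, $\Sigma(x)\preceq K^2(1+|x|)^2I$. We write $|u|_\Sigma=(u^\top\Sigma u)^{1/2}$, and $|u|_{\Sigma^{-1}}$ for the dual norm.

Some auxiliary drifts lie in a larger class $\mathcal D$. It consists of the globally Lipschitz fields, with any Lipschitz constant, such that
$$|b(x)|\le2K(1+|x|),\qquad x\cdot b(x)\le3K^3-|x|^2/(2K).$$
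If $b\in\mathcal B$ and $e$ is Lipschitz with $|e|\le1$, then $b+e\in\mathcal D$.

Appendix A establishes the following standard facts. Each $b\in\mathcal D$ has a unique invariant law $\pi_b$. It has a positive continuous density, also written $\pi_b$, and
$$\int(1+|x|)^3d\pi_b\le C,\qquad \int_{|x|>r}(1+|x|)^3d\pi_b\le e^{C\beta-c\beta r^2}. \tag{1}$$
For $b\in\mathcal B$ and Lipschitz $g$, the equation $-L_bF=g-\pi_bg$ has a $C^2$ solution. Its gradient $T_bg=\nabla F$ is linear in $g$, and
$$\|T_bg\|_\infty\le e^{C\beta}\min\{\operatorname{Lip}(g),\|g\|_\infty\}, \tag{2}$$
$$\pi_{b'}g-\pi_bg=\pi_{b'}\big((b'-b)\cdot T_bg\big)\qquad(b'\in\mathcal D). \tag{3}$$
The exponential constant in (2) will be used only against the tail in (1).

Let $f_b$ be the solution for $g=h$. Define the target and its *flux* by
$$\theta_b=\pi_bh,\qquad J_b=\pi_b\nabla f_b .$$

### 2.1 Query access and the two constants

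An algorithm knows $d,K,\beta,h$. It may randomize, choose each query from earlier replies, and compute without restriction. It does not know $b$, $\Sigma$, or the noise law.

We treat two problems together.

- In the *general problem*, the drift class is $\mathcal C=\mathcal B$, and $\mathcal V=C_c^\infty(\mathbb R^d;\mathbb R^d)$.
- In the *gradient problem*, $\mathcal C=\mathcal B_\nabla$, and $\mathcal V=\{\nabla v:v\in C_c^\infty\}$.

Set
$$\mathsf W_{\mathcal C}=\sup\Big\{\int\phi\cdot J_b\,dx:\ \phi\in\mathcal V,\ |\phi|_{\Sigma^{-1}}\le1\Big\}. \tag{4}$$
We abbreviate the two values to $\mathsf W$ and $\mathsf W_\nabla$. Let $W_1^\Sigma$ be the transport cost between measures of equal mass for the distance $d_\Sigma(x,y)=\inf\int|\dot\gamma|_{\Sigma(\gamma)}\,dt$, where the infimum is over paths from $x$ to $y$.

**Proposition 2.3** (The constants). *Under Assumptions 2.1 and 2.2, $\mathsf W=\pi_b|\nabla f_b|_\Sigma$. For $b\in\mathcal B_\nabla$,*
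$$\mathsf W_\nabla=\beta\sup_{|\nabla v|_{\Sigma^{-1}}\le1}\operatorname{Cov}_{\pi_b}(h,v)=\beta\,W_1^\Sigma\big((h-\theta_b)_+\pi_b,\ (h-\theta_b)_-\pi_b\big), \tag{5}$$
*and $\mathsf W_\nabla\le\mathsf W$. In all cases $\mathsf W\le\mathsf V$, with equality only if $|\nabla f_b|_\Sigma$ is constant.*

*Proof.* The first formula is the duality between $L^1$ and $L^\infty$. For $b=-\nabla U$ we have $\pi_b\propto e^{-\beta U}$, and the Poisson equation becomes
$$\operatorname{div}J_b=-\beta(h-\theta_b)\pi_b. \tag{6}$$
Thus $\int\nabla v\cdot J_b=\beta\operatorname{Cov}_{\pi_b}(h,v)$ for $v\in C_c^\infty$.

A function is 1-Lipschitz for $d_\Sigma$ exactly when it is locally Lipschitz and $|\nabla v|_{\Sigma^{-1}}\le1$ almost everywhere. Such a function grows at most quadratically. Truncate its values, multiply by a slowly varying cutoff, and mollify. This gives functions in $C_c^\infty$ with $|\nabla v|_{\Sigma^{-1}}\le1+o(1)$, whose covariances with $h$ converge by (1). Kantorovich–Rubinstein duality now gives (5). The inequalities follow from (4) and Cauchy–Schwarz. □

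**Theorem 2.4** (Attainment of the constant). *In either problem, the following statements hold for all $b\in\mathcal C$ and all noise laws satisfying Assumption 2.2.*

*(a) There is $A=A(d)$ with the following property. Let $\alpha,\omega\in(0,1)$ and*
$$n\ge(C\beta/\omega)^A\log(4/\alpha).$$
*An algorithm with at most $n$ queries returns $(\widehat\theta,\widehat w)$ such that, with probability at least $1-\alpha$,*
$$|\widehat\theta-\theta_b|\le\widehat w\sqrt{\frac{2\log(4/\alpha)}n},\qquad \mathsf W_{\mathcal C}\le\widehat w\le\mathsf W_{\mathcal C}+\omega. \tag{7}$$

*(b) For each $0<\gamma<1/6$ there are $c_\gamma>0$ and algorithms with at most $n$ queries whose outputs $(\bar\theta,\widehat s)$ satisfy $\widehat s/\mathsf W_{\mathcal C}\to1$ in probability and, for both signs,*
$$\sup_{0\le x\le n^\gamma}\left|\frac{\mathbb P\big(\pm\sqrt n(\bar\theta-\theta_b)/\widehat s>x\big)}{\overline\Phi(x)}-1\right|\longrightarrow0. \tag{8}$$
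*Both limits are uniform over the models with $\beta\le n^{c_\gamma}$ and $\mathsf W_{\mathcal C}\ge n^{-c_\gamma}$.*

For the converse, call $b\in\mathcal C$ *interior* if it satisfies Assumption 2.1 with a constant smaller than $K$. Then $b+t\phi\in\mathcal C$ for every $\phi\in\mathcal V$ and all small $t$.

**Theorem 2.5** (Optimality). *Fix $\beta$, an interior $b\in\mathcal C$, and Gaussian noise satisfying Assumption 2.2. Let $0<w<\mathsf W_{\mathcal C}$ and $z_0>0$. There are $\phi\in\mathcal V$ and $A_0,c_0>0$, depending on these data, such that for $z_0\le z\le c_0\sqrt n$, every algorithm with at most $n$ queries satisfies*
$$\sup_{|t|\le A_0z/\sqrt n}\mathbb P_{b+t\phi}\Big(|\widehat\theta-\theta_{b+t\phi}|>\frac{zw}{\sqrt n}\Big)>2\overline\Phi(z).$$
*This holds even if the algorithm knows $b$, $\phi$ and $\Sigma$.*

Fix $\beta,b,\Sigma$ as in Theorem 2.5. Let $n^*(\epsilon,z,r)$ be the least number of queries that guarantees
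$$\mathbb P(|\widehat\theta-\theta_{b'}|>\epsilon)\le2\overline\Phi(z)$$
for all $b'\in\mathcal C$ with $\|b'-b\|_\infty\le r$ and all admissible noise laws with covariance $\Sigma$.

**Corollary 2.6** (Exact local complexity). *If $\mathsf W_{\mathcal C}>0$, then for every $z_0>0$,*
$$\lim_{r\downarrow0}\ \limsup_{\epsilon\downarrow0}\ \sup_{z\ge z_0}\left|\frac{\epsilon^2\,n^*(\epsilon,z,r)}{z^2\,\mathsf W_{\mathcal C}^2}-1\right|=0 .$$

*Proof.* Take $n=\lfloor z^2w^2/\epsilon^2\rfloor$, so that $z/\sqrt n\to0$. If $w<\mathsf W_{\mathcal C}$, Theorem 2.5 gives $n^*>n$ for small $\epsilon$.

Let $w>\mathsf W_{\mathcal C}$. Lemma 4.2, applied with pilot $(b,\Sigma)$ to both $b$ and $b'$, shows that the constant is continuous in the drift. For small $r$ it therefore stays in a compact subset of $(0,w)$. Along sequences with bounded $z$, Theorem 2.4(b) gives $n^*\le n$ eventually. Along sequences with $z\to\infty$, use part (a) with a small fixed $\omega$ and $\alpha=2\overline\Phi(z)$, for which $2\log(4/\alpha)\sim z^2$. □

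### 2.2 Bounds without a mixing time

The polynomial dependence on $\beta$ in Theorem 2.4 comes from the next result.

**Theorem 2.7** (Flux inequality). *There is $C_0=C_0(d,K)\ge1$ such that the following statements hold for $R\ge1$ and $\Lambda=C_0\beta^dR^{2d-1}$.*

*(a) If $b\in\mathcal D$ and $F\in C^2$ has bounded gradient, then*
$$\int_{B_R}|\nabla F|\,d\pi_b\le\Lambda\int|L_bF|\,d\pi_b. \tag{9}$$

*(b) If $b\in\mathcal B$, and $e$ is Lipschitz and supported in $B_R$ with $\Lambda\|e\|_\infty\le1/4$, then*
$$\sup_{\mathbb R^d}\left|\frac{\pi_{b+e}}{\pi_b}-1\right|\le4\Lambda\|e\|_\infty. \tag{10}$$

*(c) Under Assumptions 2.1 and 2.2, $\mathsf W\le C\beta^d$. If $b\in\mathcal B_\nabla$, then $\mathsf W_\nabla\le C\beta$.*

Proposition 7.1 shows that the exponent $d$ in (9) cannot be lowered on $\mathcal D$.

## 3 The flux inequality

We first record the truncation estimate, in a form adapted from [BG89, B+95].

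**Lemma 3.1** (From truncated energy to an $L^1$ bound). *Let $Q$ be a closed cube of side $\ell$, and let $u\in C^1(Q)$ have Lebesgue median zero. If*
$$\int_{Q\cap\{|u|\le k\}}|\nabla u|^2dx\le Hk\qquad\text{for all }k>0,$$
*then $\int_Q|\nabla u|\,dx\le C\ell H$.*

*Proof.* The case $H=0$ is trivial. Rescaling space and $u$ reduces the claim to $\ell=H=1$.

The truncation $u_k=\max(-k,\min(u,k))$ has median zero. With $p=2+2/d$, the Sobolev–Poincaré inequality gives $\|u_k\|_p\le C\|\nabla u_k\|_2\le C\sqrt k$. Hence $|\{|u|\ge k\}|\le Ck^{-1-1/d}$. By Cauchy–Schwarz,
$$\int_{\{k<|u|\le2k\}}|\nabla u|\le(2k)^{1/2}\big(Ck^{-1-1/d}\big)^{1/2}\le Ck^{-1/(2d)} .$$
Sum over $k=1,2,4,\dots$. The set $\{|u|\le1\}$ contributes at most one. □

*Proof of Theorem 2.7.* Write $\pi=\pi_b$ and $L=L_b$. In (a) we may assume that $D=\pi|LF|$ is finite.

*Energy between two levels.* Fix $s\in\mathbb R$ and $k>0$, and let $G'(y)=\arctan((y-s)/k)$. The function $G(F)$ has bounded gradient, and
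$$L\,G(F)=G'(F)\,LF+\beta^{-1}G''(F)|\nabla F|^2$$
is integrable. Its integral is zero by Lemma A.1. We have $|G'|\le2$, $G''\ge0$, and $G''\ge1/(2k)$ on $[s-k,s+k]$. Therefore
$$\int_{\{|F-s|\le k\}}|\nabla F|^2d\pi\le4\beta Dk. \tag{11}$$
This step uses only stationarity.

*Small cubes.* Cover $B_R$ by at most $C(R/\ell)^d$ cubes of side $\ell=1/(\beta R)$. The density is a positive weak solution of $\operatorname{div}(\nabla\pi-\beta b\pi)=0$. Within distance $5\sqrt d$ of $B_R$ we have $\ell\beta|b|\le C$. The Harnack inequality [GT01, Theorem 8.20] thus gives $\sup_Q\pi\le C\inf_Q\pi$ on each cube $Q$.

Let $s$ be a Lebesgue median of $F$ on $Q$. By (11), Lemma 3.1 applies to $F-s$ with $H=4\beta D/\inf_Q\pi$. Consequently
$$\int_Q|\nabla F|\,d\pi\le C\ell\beta D .$$
The size of $\pi$ on $Q$ has cancelled, even if it is exponentially small. Summing over the cubes gives $C\beta R^d\ell^{1-d}D=C\beta^dR^{2d-1}D$, which proves (a).

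In particular, for $b\in\mathcal B$ and Lipschitz $g$,
$$\int_{B_R}|T_bg|\,d\pi_b\le2\Lambda\,\pi_b|g|. \tag{12}$$

*Relative perturbation.* The number $\varrho=\sup_{B_R}\pi_{b+e}/\pi_b$ is finite. By (3) and (12),
$$|\pi_{b+e}g-\pi_bg|\le2\Lambda\varrho\|e\|_\infty\,\pi_b|g| .$$
Let $g$ concentrate at an arbitrary point. Continuity of the densities gives $|\pi_{b+e}/\pi_b-1|\le2\Lambda\varrho\|e\|_\infty$ everywhere. Thus $\varrho\le1+\varrho/2$, and (10) follows.

*The constants.* By (1) and (2), there is a radius $r=r(d,K)$ outside which the integral of $|J_b|_\Sigma$ is at most one. On $B_r$, use (9) and $\pi_b|h-\theta_b|\le C$. This gives $\mathsf W\le C\beta^d$. In (5), an admissible $v$ satisfies $|v(x)-v(0)|\le K(1+|x|)^2$. Hence (1) gives $\mathsf W_\nabla\le C\beta$. □

## 4 Expansion around a pilot drift

Fix an integer $q\ge2$. In Sections 4 and 5 the constants may also depend on $q$. Let $R$ be an integer, and set
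$$R\ge R_*\beta^{4d},\qquad \rho=R^{-12d},$$
where $R_*=R_*(d,K,q)$ is sufficiently large. Then $2d\Lambda\le R^{2d}$. The symbol $\tau$ denotes a bound $e^{-c\beta\sqrt R}$, where $c$ may decrease from line to line. It absorbs factors $e^{C\beta}R^C$.

A *pilot* is a pair $(\widehat b,\widehat\Sigma)$, where $\widehat b\in\mathcal C$ and $\widehat\Sigma$ is a symmetric matrix field with the lower, upper and Lipschitz bounds stated for $\Sigma$. It is *accurate* if
$$\sup_{B_R}|\widehat b-b|\le\rho,\qquad \sup_{B_R}\|\widehat\Sigma-\Sigma\|\le\rho .$$
The estimates in this section assume an accurate pilot.

Choose a smooth $\chi$ with values in $[0,1]$, equal to one on $B_{R/2}$, supported in $B_R$, and with $|\nabla\chi|\le C/R$. Put
$$e=b-\widehat b,\qquad \widetilde b=\widehat b+\chi e .$$
Hats and tildes indicate objects attached to $\widehat b$ and $\widetilde b$. Undecorated symbols refer to $b$.

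### 4.1 Stability of the flux

**Lemma 4.1** (Localization). *We have $|\widetilde\pi h-\theta|\le\tau$, $|\widetilde\pi/\widehat\pi-1|\le4\Lambda\rho$, and*
$$\int_{B_R}|J-\widehat J|\,dx\le C\Lambda^2\rho. \tag{13}$$

*Proof.* The field $\widetilde b-b$ vanishes on $B_{R/2}$ and is bounded by $C(1+|x|)$. By (1)–(3),
$$|\widetilde\pi g-\pi g|\le\tau\min\{\operatorname{Lip}(g),\|g\|_\infty\} .$$
This proves the first assertion and gives $\int|\widetilde\pi-\pi|\,dx\le\tau$. The second assertion is (10).

The two Poisson equations give
$$L_{\widehat b}(f-\widehat f)=\theta-\widehat\pi h-e\cdot\nabla f .$$
By (3), $\theta-\widehat\pi h=\widehat\pi(e\cdot\nabla f)$. Let $I=\int_{B_R}|\nabla f|\,d\widehat\pi$. Apply (9), using (1) and (2) outside $B_R$, to obtain
$$\int_{B_R}|\nabla f-\nabla\widehat f|\,d\widehat\pi\le2\Lambda(\rho I+\tau).$$
Also $\int_{B_R}|\nabla\widehat f|\,d\widehat\pi\le C\Lambda$ by (9). Since $2\Lambda\rho\le1/2$, it follows that $I\le C\Lambda$. Finally,
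$$J-\widehat J=(\pi-\widetilde\pi)\nabla f+(\widetilde\pi-\widehat\pi)\nabla f+\widehat\pi(\nabla f-\nabla\widehat f).$$
The three terms have $L^1(B_R)$ norms at most $\tau$, $4\Lambda\rho I$ and $C\Lambda^2\rho$. □

### 4.2 The query design

In the general problem, let $\mathcal V_R$ be the space of continuous vector fields on $B_R$. In the gradient problem, let it consist of the restrictions to $B_R$ of gradients of $C^1$ functions. In both cases $e\in\mathcal V_R$. Define the seminorm
$$\|F\|_\Sigma=\sup\Big\{\int_{B_R}\phi\cdot F\,dx:\ \phi\in\mathcal V_R,\ |\phi|_{\Sigma^{-1}}\le1\Big\},$$
and set $\widehat{\mathsf W}=\|\chi\widehat J\|_{\widehat\Sigma}$.

**Lemma 4.2** (A design of least total variation). *From the pilot alone one can choose a probability $\xi$ on $B_R$ and a field $u$ with $|u|_{\widehat\Sigma}=1$ such that*
$$\int\phi\cdot\chi\widehat J\,dx=\widehat{\mathsf W}\int\phi\cdot u\,d\xi\qquad(\phi\in\mathcal V_R). \tag{14}$$
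*Moreover, $|\widehat{\mathsf W}-\mathsf W_{\mathcal C}|\le R^{-1/4}$.*

*Proof.* Give the continuous vector fields on $B_R$ the norm $\sup|\phi|_{\widehat\Sigma^{-1}}$. The left side of (14) is a functional of norm $\widehat{\mathsf W}$ on $\mathcal V_R$. Extend it with the same norm by Hahn–Banach. The Riesz representation and polar decomposition give (14).

On $B_R$ we have $|y|_{\widehat\Sigma}=(1+O(\rho))|y|_\Sigma$ and $|y|_\Sigma\le CR|y|$. Also $\|\chi J\|_\Sigma\le\mathsf W\le C\beta^d$. Hence (13) gives
$$\big|\widehat{\mathsf W}-\|\chi J\|_\Sigma\big|\le CR\Lambda^2\rho\le R^{-1}.$$
By (1) and (2), the integral of $|J|_\Sigma$ outside $B_{R^{1/4}}$ is at most $\tau$. This settles the general problem. In the gradient problem it gives $\|\chi J\|_\Sigma\ge\mathsf W_\nabla-\tau$.

For the reverse inequality, take $v\in C^1$ with $v(0)=0$ and $|\nabla v|_{\Sigma^{-1}}\le1$ on $B_R$. On $B_{R^{1/4}}$ we have $|v|\le2K\sqrt R$. Choose a smooth $\psi$ equal to the identity on this range, with $|\psi'|\le1$ and $|\psi|\le3K\sqrt R$. Then $\chi\psi(v)\in C_c^1$ equals $v$ on $B_{R^{1/4}}$, and
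$$|\nabla(\chi\psi(v))|_{\Sigma^{-1}}\le1+CR^{-1/2}.$$
After mollification, (4) yields
$$\int\nabla v\cdot\chi J\,dx\le(1+CR^{-1/2})\mathsf W_\nabla+\tau .$$
Since $\mathsf W_\nabla\le C\beta\le C(R/R_*)^{1/4}$, the total error is at most $R^{-1/4}$ for large $R_*$. □

In the general problem, $\xi$ has density proportional to $\chi|\widehat J|_{\widehat\Sigma}$. In the gradient problem, $\widehat{\mathsf W}u\,\xi$ is a flow of least cost on $B_R$ with the same divergence as $\chi\widehat J$.

### 4.3 Higher-order terms with summable coefficients

The pilot may converge slowly, since $b$ is only Lipschitz and $d$ is arbitrary. A linear correction alone would leave too much bias.

**Lemma 4.3** (Polynomial expansion). *The pilot determines a finite index set $\mathcal I$, points $x_\iota\in B_R$, coordinate vectors $y_\iota$, and coefficients $a_{\iota_1\dots\iota_k}$ for $2\le k\le q$, such that*
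$$\sum_{\mathcal I^k}|a_{\iota_1\dots\iota_k}|\le CR^{2dk} \tag{15}$$
*and*
$$\Big|\theta-\widehat\pi h-\int e\cdot\chi\widehat J\,dx-\sum_{k=2}^q\sum_{\mathcal I^k}a_{\iota_1\dots\iota_k}\prod_{j=1}^k y_{\iota_j}\cdot e(x_{\iota_j})\Big|\le R^{-q}. \tag{16}$$

*Proof.* For Lipschitz fields $e_1,e_2,\dots$ supported in $B_R$, define
$$g_0=h-\widehat\pi h,\qquad g_j=e_j\cdot T_{\widehat b}\,g_{j-1},\qquad \Theta_k(e_1,\dots,e_k)=\widehat\pi g_k .$$
Each $g_j$ is Lipschitz, because $T_{\widehat b}\,g_{j-1}$ is $C^1$. The form $\Theta_k$ is multilinear, and (12) gives
$$|\Theta_k|\le\widehat\pi|g_k|\le C(2\Lambda)^k\prod_{j\le k}\|e_j\|_\infty. \tag{17}$$

Take every $e_j$ equal to $\chi e$. Identity (3) reads $\widetilde\pi g_j=\widehat\pi g_j+\widetilde\pi g_{j+1}$. Hence
$$\widetilde\pi h=\widehat\pi h+\sum_{k=1}^q\Theta_k(\chi e,\dots,\chi e)+\widetilde\pi g_{q+1}.$$
The term $k=1$ is $\int e\cdot\chi\widehat J$. Since $\widetilde\pi\le2\widehat\pi$, the remainder is at most $C(2\Lambda\rho)^{q+1}$.

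Write $\chi$ as a finite sum of nonnegative smooth functions $\varphi_l$ whose supports have diameter at most $R^{-q}\rho/(2K)$. An index $\iota$ consists of one $\varphi_l$ and one coordinate vector $y_\iota$. Let $x_\iota$ be a point of the support of $\varphi_l$ depending only on $l$, and put $\phi_\iota=\varphi_ly_\iota$. The field
$$e^\#=\sum_\iota\big(y_\iota\cdot e(x_\iota)\big)\phi_\iota$$
satisfies $\|e^\#\|_\infty\le\rho$ and $\|e^\#-\chi e\|_\infty\le R^{-q}\rho$. By (17), replacing $\chi e$ by $e^\#$ changes $\Theta_k$ by at most $Ck(2\Lambda\rho)^kR^{-q}$. With Lemma 4.1, this proves (16) for
$$a_{\iota_1\dots\iota_k}=\Theta_k(\phi_{\iota_1},\dots,\phi_{\iota_k}).$$

For every Lipschitz $g$, (12) gives
$$\sum_\iota\widehat\pi|\phi_\iota\cdot T_{\widehat b}\,g|\le2d\Lambda\,\widehat\pi|g| .$$
Applying this inequality $k$ times proves (15). □

The bound (15) does not depend on the number of cells. This is where the $L^1$ norm on both sides of (9) is needed.

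## 5 The estimator

### 5.1 The pilot

**Lemma 5.1** (Pilot cost). *Let $a=45d^2$ and $0<p<1$. With at most $R^a\log(2/p)$ queries one obtains a pilot that is accurate with probability at least $1-p$.*

*Proof.* We use medians of means on a grid, as in [Sun26, Theorem 8.1]. Take a $\rho/(12KR)$-net of $B_R$ with at most $(CR^2/\rho)^d$ nodes. At a node $x$, a reply has mean $b(x)$. For two independent replies, $\frac12(O-O')(O-O')^\top$ has mean $\Sigma(x)$. Every entry of these variables has variance at most $CR^4$.

Use groups of $CR^4/\rho^2$ observations. By Chebyshev's inequality, an entry of a group mean errs by more than $\rho/(8d)$ with probability at most $1/16$. The median of $k$ groups then does so with probability at most $2^{-k}$. With $k=C\{\log R+\log(2/p)\}$, all node estimates are within $\rho/8$ in norm, outside an event of probability $p$. The cost is at most $CR^{12d^2+26d+4}k\le R^a\log(2/p)$.

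By Arzelà–Ascoli, the permitted drifts and covariance fields have finite $\rho/8$-nets in the uniform norm on $B_R$. In each net, choose the first element within $\rho/4$ of all node estimates. Choose the first element of the net if there is none. On the success event, the chosen fields are within $3\rho/8$ of the true ones at the nodes. The Lipschitz bounds add at most $\rho/2$ between nodes. □

The pilot takes finitely many values, so all later choices are measurable.

### 5.2 One replicate

Given the pilot, put $M=\rho^{-3}$ and $m=R^2\rho^{-2}$. A replicate uses fresh queries and is built in three steps.

1. Draw $X\sim\xi$, query at $X$, and form
$$S=\widehat{\mathsf W}\,u(X)\cdot\big(O(X)-\widehat b(X)\big).$$
Let $\bar S$ be the mean of $M$ independent copies.
2. For each $2\le k\le q$, draw $(\iota_1,\dots,\iota_k)$ with probability proportional to $|a_{\iota_1\dots\iota_k}|$. For each $j\le k$, let $\bar O_j$ be the mean of $m$ new replies at $x_{\iota_j}$. Put
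$$H_k=\operatorname{sign}(a_{\iota_1\dots\iota_k})\Big(\sum_{\mathcal I^k}|a|\Big)\prod_{j=1}^ky_{\iota_j}\cdot\big(\bar O_j-\widehat b(x_{\iota_j})\big).$$
Set $H_k=0$ if all coefficients of order $k$ vanish.
3. Return $Y=\widehat\pi h+\bar S+\sum_{k=2}^qH_k$.

For every pilot, the cost is at most $M+q^2m\le M(1+R^{-1})$.

**Proposition 5.2** (Moments of a replicate). *Conditionally on an accurate pilot,*
$$|\mathbb EY-\theta|\le R^{-q},\qquad \big|\sqrt{M\operatorname{Var}Y}-\widehat{\mathsf W}\big|\le R^{-1},\qquad \sqrt M\,\|Y-\mathbb EY\|_4\le R^2. \tag{18}$$

*Proof.* By (14), $\mathbb ES=\int e\cdot\chi\widehat J$. The factors of $H_k$ are independent given the indices, so $\mathbb EH_k$ is the term of order $k$ in (16). This proves the bias bound.

We have $|u|\le K$, $u^\top\Sigma u=1+O(\rho)$, and $|u\cdot e|\le K\rho$. Thus
$$\operatorname{Var}S=\widehat{\mathsf W}^2\big\{\mathbb E(u^\top\Sigma u)(X)+\operatorname{Var}(u\cdot e)(X)\big\}=\widehat{\mathsf W}^2(1+O(\rho)).$$
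Lemma 4.2 and Theorem 2.7(c) give $\widehat{\mathsf W}\le CR^{1/4}$. Expanding the fourth moment of a sum gives
$$\sqrt M\,\|\bar S-\mathbb ES\|_4\le C\|S\|_4\le CR^{5/4}.$$

In the same way, each factor of $H_k$ has conditional $L^4$ norm at most $\rho+CR/\sqrt m\le C\rho$. By (15), $\|H_k\|_4\le C(R^{2d}\rho)^k$. Therefore
$$\sqrt M\sum_{k=2}^q\|H_k\|_4\le CR^{4d}\rho^{1/2}=CR^{-2d}.$$
The triangle inequality in $L^2$ and $L^4$ completes the proof. □

### 5.3 Completion of the attainment theorem

We use two published results for independent, identically distributed $Y_1,\dots,Y_N$ with mean $\mu$ and variance $\sigma^2$.

- Catoni [Cat12, Proposition 2.4]: given $v\ge\sigma^2$ and $\mathsf L>\log2$ with $N>2\mathsf L$, there is an estimator whose error exceeds $\{2v\mathsf L/(N-2\mathsf L)\}^{1/2}$ with probability at most $2e^{-\mathsf L}$.
- Jing, Shao and Wang [JSW03, Theorem 2.3]: with $\kappa=\|Y_1-\mu\|_3/\sigma$ and $0\le x\le N^{1/6}/\kappa$,
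$$\mathbb P\left(\frac{\sum(Y_i-\mu)}{\{\sum(Y_i-\mu)^2\}^{1/2}}\ge x\right)=\overline\Phi(x)\left\{1+O\!\left(\frac{(1+x)^3\kappa^3}{\sqrt N}\right)\right\}, \tag{19}$$
with an absolute implied constant.

*Proof of Theorem 2.4.* In both parts the pilot will cost at most $n/R$ queries. We then generate
$$N=\left\lfloor\frac{n(R-1)}{M(R+1)}\right\rfloor$$
replicates, which keeps the total within $n$.

*(a)* Put $\mathsf L=\log(4/\alpha)$, $q=a+1$ and $R=\lfloor(n/\mathsf L)^{1/q}\rfloor$. With $A=4dq$, the hypothesis gives $R\ge R_*\beta^{4d}$ and $2R^{-1/4}\le\omega$. Use Lemma 5.1 with $p=\alpha/2$. Its cost is at most $R^a\mathsf L\le n/R$.

Apply Catoni's estimator with $v=(\widehat{\mathsf W}+R^{-1})^2/M$. Since $M\le R^a$, we have $M\mathsf L\le n/R$, and hence $M(N-2\mathsf L)\ge n(1-5/R)$. Since $n/\mathsf L\le(2R)^q$, the bias $R^{-q}$ is at most $R^{-1}\sqrt{\mathsf L/n}$. Outside an event of probability $\alpha$, the pilot is accurate and
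$$|\widehat\theta-\theta|\le\Big\{\frac{\widehat{\mathsf W}+R^{-1}}{\sqrt{1-5/R}}+R^{-1}\Big\}\sqrt{\frac{2\mathsf L}n}\le(\widehat{\mathsf W}+R^{-1/4})\sqrt{\frac{2\mathsf L}n}.$$
The last step uses $\widehat{\mathsf W}\le CR^{1/4}$. Return $\widehat w=\widehat{\mathsf W}+R^{-1/4}$. Lemma 4.2 gives the second assertion of (7).

*(b)* Choose $\nu>0$ with $(a+3)\nu<1/2$ and $(18d+9)\nu<1/2-3\gamma$. Set
$$R=\lfloor n^\nu\rfloor,\qquad q=\lceil3/\nu\rceil,\qquad c_\gamma=\nu/(8d),\qquad p=e^{-\sqrt n}.$$
For large $n$, we have $R\ge R_*\beta^{4d}$ and the pilot costs at most $n/R$. Return
$$\bar\theta=\frac1N\sum_iY_i,\qquad \widehat s=\sqrt{n/N}\,s_N,\qquad s_N^2=\frac1N\sum_i(Y_i-\bar\theta)^2,$$
replacing a zero value of $\widehat s$ by one.

Condition on an accurate pilot. Since $R^{-1/4}=o(\mathsf W_{\mathcal C})$, (18) gives $\sqrt M\sigma/\mathsf W_{\mathcal C}\to1$ and $\|Y-\mu\|_4\le R^3\sigma$. Also $NM/n\to1$, and $N/R^{12}$ grows faster than $\sqrt n$. Chebyshev's inequality gives $\widehat s/\mathsf W_{\mathcal C}\to1$.

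Let $T_0=\sqrt N(\bar\theta-\mu)/s_N$. For $x\ge0$, the event $\{T_0\ge x\}$ is the event in (19) at the threshold $x(1+x^2/N)^{-1/2}$. For $x\le n^\gamma+1$, both tails of $T_0$ therefore have relative error at most
$$C\big(n^{3\gamma}R^9N^{-1/2}+n^{4\gamma}N^{-1}\big)\longrightarrow0 .$$

It remains to replace $\mu$ by $\theta$. We have
$$Ns_N^2\ge\sum_{j\le N/2}\tfrac12(Y_{2j}-Y_{2j-1})^2 .$$
The summands are independent and nonnegative, with mean $\sigma^2$ and second moment at most $4R^{12}\sigma^4$. Chernoff's bound, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, gives
$$\mathbb P(s_N<\sigma/2)\le e^{-cN/R^{12}}\le e^{-\sqrt n}.$$
Outside this event, the statistic in (8) differs from $T_0$ by at most $2\sqrt NR^{-q}/\sigma\le1/n$. Such a shift changes $\overline\Phi(x)$ by a factor $1+o(1)$ for $x\le n^\gamma$. If a shifted threshold is negative, use the estimate for the opposite tail. The two exceptional probabilities are $o(\overline\Phi(n^\gamma))$, which proves (8). □

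## 6 The lower bound

Along a direction $\phi$ admissible in (4), a query carries at most one unit of Fisher information, wherever it is placed. For Gaussian noise this gives an exact reduction to a normal location problem.

*Proof of Theorem 2.5.* Here constants may depend on all the fixed data. Choose $\phi\in\mathcal V$ with $|\phi|_{\Sigma^{-1}}\le1$ and $D=\int\phi\cdot J_b>w$. Fix $\lambda\in(w/D,1)$. By (3) and (10),
$$\theta_{b+t\phi}-\theta_b=t\,\pi_{b+t\phi}(\phi\cdot\nabla f_b)=tD+O(t^2). \tag{20}$$

*Simulation of the oracle.* Let $G_1,\dots,G_n$ be independent $N(t,1)$ variables, and let $G'_i$ be independent standard Gaussian vectors. If the $i$th query is at $x$, put $u=\Sigma(x)^{-1/2}\phi(x)$, so that $|u|\le1$. Answer with
$$b(x)+\Sigma(x)^{1/2}\big\{uG_i+(I-uu^\top)^{1/2}G'_i\big\}.$$
Given the past, this reply has law $N(b(x)+t\phi(x),\Sigma(x))$. The simulation does not use the value of $t$. By sufficiency,
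$$\widehat\mu=\sqrt n(\widehat\theta-\theta_b)/D$$
is a randomized estimator of $\mu=\sqrt n\,t$ from one observation $y\sim N(\mu,1)$.

*The normal location problem.* Give $\mu$ the uniform prior on $[-A_0z,A_0z]$, and let $1<B<A_0$. If $|y|\le(A_0-B)z$, then for every value of $\widehat\mu$,
$$\int_{-A_0z}^{A_0z}\mathbf 1_{\{|\widehat\mu-\mu|>\lambda z\}}\,\Phi'(y-\mu)\,d\mu\ge2\overline\Phi(\lambda z)-2\overline\Phi(Bz).$$
Indeed, an interval of length $2\lambda z$ has normal mass at most $1-2\overline\Phi(\lambda z)$, and the prior interval contains $[y-Bz,y+Bz]$. Integrating in $y$ gives
$$\sup_{|\mu|\le A_0z}\mathbb P_\mu(|\widehat\mu-\mu|>\lambda z)\ge2(1-B/A_0)\{\overline\Phi(\lambda z)-\overline\Phi(Bz)\}. \tag{21}$$

The normal hazard rate is increasing. Hence $\overline\Phi(\lambda z)/\overline\Phi(z)>1$ increases with $z$, and $\overline\Phi(Bz)/\overline\Phi(z)$ decreases. Choose $B$, and then $A_0$, so that the right side of (21) exceeds $2\overline\Phi(z)$ at $z=z_0$. It then does so for all $z\ge z_0$.

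Finally, suppose that $|t|\le A_0z/\sqrt n$ and $|\widehat\theta-\theta_{b+t\phi}|\le zw/\sqrt n$. By (20),
$$|\widehat\mu-\mu|\le z\big(w/D+CA_0^2z/\sqrt n\big).$$
This is at most $\lambda z$ when $z\le c_0\sqrt n$ and $c_0$ is small. Decrease $c_0$ further so that all these drifts belong to $\mathcal C$. The theorem follows from (21). □

## 7 Examples and scope

### 7.1 Quadratic and convex potentials

Let $b(x)=-Px$ with $P$ symmetric and positive definite. Let $h(x)=y\cdot x$ and let $\Sigma$ be constant. Then $\nabla f=P^{-1}y$, and a linear test function in (5) gives
$$\mathsf W_\nabla^2=\mathsf W^2=\mathsf V^2=y^\top P^{-1}\Sigma P^{-1}y .$$
This is the Polyak–Juditsky variance [PJ92].

For any $b\in\mathcal B_\nabla$ and $\Sigma=I$, formula (5) and Cauchy–Schwarz give
$$\sup_h\frac{\mathsf W_\nabla^2}{\operatorname{Var}_\pi h}=\beta^2\sup_{\operatorname{Lip}(v)\le1}\operatorname{Var}_\pi v .$$
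Also $\mathsf V^2=\beta\operatorname{Cov}_\pi(h,f)$, so $\mathsf V^2\le\beta^2C_P\operatorname{Var}_\pi h$, where $C_P$ is the Poincaré constant of $\pi$. For log-concave $\pi$, Milman [Mil09] proved that $C_P$ is at most a universal multiple of $\sup_{\operatorname{Lip}(v)\le1}\operatorname{Var}_\pi v$. For convex potentials, $\mathsf V$ is therefore optimal up to a universal factor in the worst case over observables.

### 7.2 A double well

Take $d=1$, $\Sigma=1$ and $h(x)=x$. Equation (6) gives $J(x)=\beta\int_x^\infty(y-\theta)\,d\pi(y)\ge0$, and
$$\mathsf W=\mathsf W_\nabla=\beta\operatorname{Var}_\pi(x).$$
Let $U$ be even with $-U'\in\mathcal B$. Suppose its only global minima are $U(\pm1)=0$, and put $U_*=\max_{[-1,1]}U$. As $\beta\to\infty$, we have $J/\beta\to1/2$ uniformly on compact subsets of $(-1,1)$. Therefore
$$\mathsf W^2\sim\beta^2,\qquad \mathsf V^2=\int\frac{J^2}{\pi}\,dx\ge e^{\beta(U_*-o(1))}.$$
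The optimal query density $J/\mathsf W$ converges to the uniform law between the two wells. A Langevin trajectory spends almost none of its time there. The example also shows that the bound $\mathsf W_\nabla\le C\beta$ has the right order.

### 7.3 A long valley

The dimension in the exponent of Theorem 2.7 cannot be removed.

**Proposition 7.1** (Lower bounds on the flux). *Let $d\ge2$, and let $K$ be large enough in terms of $d$. For all large $\beta$:*

*(a) the best constant in (9) over $\mathcal D$, with $R=2\sqrt d$, is at least $c\beta^d(\log\beta)^{2-2d}$;*

*(b) there are $b\in\mathcal B_\nabla$ and a 1-Lipschitz $h$ such that, with $\Sigma=I$, $\mathsf W\ge c\beta^{d/2}(\log\beta)^{2-d}$.*

For $d\ge3$, knowing that the drift is a gradient can thus reduce the query complexity by a factor $\beta^{d-2}$, up to logarithms.

*Proof.* Put $\lambda=(\log\beta)^2$. Take $\ell=\lambda/\beta$ in (a), and $\ell=(\lambda/\beta)^{1/2}$ in (b).

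Choose $N\asymp\ell^{-d}$ lattice cubes $Q_1,\dots,Q_N\subset[0,1]^d$ of side $\ell$ such that consecutive cubes share a face and $\operatorname{dist}(Q_i,Q_j)\ge\ell$ for $|i-j|\ge3$. To obtain them, follow a Hamiltonian path in a box of $2\mathbb Z^d$ and include the midpoints of its edges. Let $\Omega$ be their union, and let $\Omega'$ be its $\ell/3$-neighborhood.

Choose a smooth $\psi$ with values in $[0,1]$, zero on $\Omega$ and one outside $\Omega'$, with $|\nabla\psi|\le C/\ell$ and $\|D^2\psi\|\le C/\ell^2$. Set
$$U=\tfrac12\operatorname{dist}(x,[-1,2]^d)^2+\beta^{-1}\lambda\psi,\qquad b=-\nabla U .$$
In both cases $|b(x)+x|\le C$, so $b\in\mathcal D$. In (b) we also have $b\in\mathcal B_\nabla$. In (a), Assumption 2.1 holds with a constant depending on $\beta$, so the Poisson solution still exists and has bounded gradient. The density $\pi$ is a constant of order one on $\Omega$, and $\pi(\mathbb R^d\setminus\Omega')\le Ce^{-\lambda}$.

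On $Q_i$ put $h=s_i\operatorname{dist}(x,\partial Q_i)$, where $s_i=(2i-N-1)/N$. Put $h=0$ elsewhere. Then $\operatorname{Lip}(h)\le1$, $\pi h=0$ and $\pi|h|\le\ell$. Chaining the Poincaré inequalities of the boxes $Q_i\cup Q_{i+1}$ gives
$$\pi|\nabla f|^2=\beta\,\pi(hf)\le C\beta N\int_\Omega|\nabla f|\,dx .$$
Hence $\|\nabla f\|_{L^2(\pi)}\le C\beta N$.

Let $(\varphi_i)$ be a smooth partition of unity on $\Omega'$, with $|\nabla\varphi_i|\le C/\ell$ and with $\varphi_i$ supported at distance less than $\ell/2$ from $Q_i$. Put $v=\ell\sum_ii\varphi_i$. At each point, the active indices differ by at most two. Thus $v=i\ell+O(\ell)$ on $Q_i$, $|\nabla v|\le C$ on $\Omega'$, and $|\nabla v|\le CN$ everywhere. In particular, $\pi(hv)\asymp\ell^{d+2}N^2\asymp\ell^{2-d}$. By (6) and Cauchy–Schwarz,
$$c\beta\ell^{2-d}\le\int\nabla v\cdot\nabla f\,d\pi\le C\int_{\Omega'}|\nabla f|\,d\pi+C\beta N^2e^{-\lambda/2}.$$
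The last term tends to zero. This proves (b). Dividing by $\pi|L_bf|\le\ell$ proves (a). □

### 7.4 The limits of the theorems

The results count queries. The estimator uses exact solutions of elliptic equations with the known drift $\widehat b$, and of a minimal-flow problem. We make no claim about running time. The exponent $A$ given by the proof is of order $d^3$, so the results concern fixed dimension.

Every query has fresh noise. Evaluating one data point at several states, as variance-reduced methods do, is a different access model. The lower bound uses Gaussian noise, and prior knowledge of a non-Gaussian noise law is outside its scope. Degenerate covariances are also excluded.

The relative approximation (8) is proved for $x\le n^\gamma$ with $\gamma<1/6$. For larger deviations, up to $o(\sqrt n)$ at fixed $\beta$, we obtain the optimal interval length but no relative tail estimate.

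Finally, for $d\ge2$ we have not determined the worst-case exponent of $\beta$ in $\mathsf W$ over the Lipschitz class $\mathcal B$. It lies between $d/2$ and $d$.

## A Invariant laws and Poisson estimates

**Lemma A.1** (Invariant law). *For $b\in\mathcal D$ there is a unique invariant law. It has a positive continuous density in $W^{1,2}_{\mathrm{loc}}$ and satisfies (1). If $F\in C^2$ has bounded gradient and $L_bF\in L^1(\pi_b)$, then $\pi_b(L_bF)=0$.*

*Proof.* For $V=\exp\{\beta|x|^2/(8K)\}$, direct calculation gives
$$L_bV\le\beta(C-c|x|^2)V\le e^{C\beta}-V .$$
This gives an invariant law with $\pi_bV\le e^{C\beta}$, and ellipticity gives uniqueness. Jensen's and Markov's inequalities give the two bounds in (1). For a locally bounded drift and constant nondegenerate diffusion matrix, the density has the stated regularity by [BKR01].

For the last assertion, apply Itô's formula to the stationary process and take expectations. The stochastic integral is a martingale because $\nabla F$ is bounded. □

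**Lemma A.2** (Poisson solutions). *For $b\in\mathcal B$ and Lipschitz $g$, the function*
$$F=\int_0^\infty(P_tg-\pi_bg)\,dt,\qquad P_t=e^{tL_b},$$
*belongs to $C^2$, solves $-L_bF=g-\pi_bg$, and satisfies (2) and (3).*

*Proof.* Use reflection coupling with a concave distance, as in [Ebe16] and [Sun26, Lemma A.1]. Before coupling, the distance $r$ has second-order generator $4\beta^{-1}\partial_r^2$. Its drift is at most $Kr$, and at most $-r/(2K)$ for $r\ge r_0=\sqrt2K$. Define $\Psi(0)=0$ and
$$\Psi'(r)=\exp\{-\beta K\min(r,r_0)^2/4\}.$$
Then $e^{-C\beta}r\le\Psi(r)\le r$, and the drift of $\Psi(r)$ is at most $-r\Psi'(r)/(2K)\le-e^{-C\beta}\Psi(r)$. Hence
$$\operatorname{Lip}(P_tg)\le e^{C\beta}\exp(-te^{-C\beta})\operatorname{Lip}(g). \tag{22}$$
The integral defining $F$ therefore converges, and $\operatorname{Lip}(F)\le e^{C\beta}\operatorname{Lip}(g)$.

Let $X$ start at $x$, and let $t\le1$. The process $X_s+(1-s/t)(y-x)$ starts at $y$ and equals $X_t$ at time $t$. It solves the same equation with an extra drift of size at most $(K+1/t)|x-y|$. Girsanov's theorem and Pinsker's inequality give
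$$\operatorname{Lip}(P_tg)\le C\sqrt{\beta/t}\,\|g\|_\infty .$$
Integrate this bound over $(0,1]$, and apply (22) to $P_1g$ for later times. This completes the proof of (2).

The process $F(X_t)+\int_0^t(g-\pi_bg)(X_s)\,ds$ is a martingale. On any ball, the Dirichlet problem for the Poisson equation with boundary values $F$ has a classical solution [GT01, Theorem 6.13]. Optional stopping identifies that solution with $F$. Thus $F\in C^2$ solves the equation.

Finally, for $b'\in\mathcal D$,
$$L_{b'}F=-(g-\pi_bg)+(b'-b)\cdot\nabla F$$
has at most linear growth. Integrating against $\pi_{b'}$ and using Lemma A.1 gives (3). □
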